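# Sharp Feature Complexity of Offline Policy Evaluation with Misspecified Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many features the linear direct method (DM) needs to evaluate a policy offline when the value function is smooth and the dynamics are arbitrary. Tile coding keeps linear DM well posed in every environment, but it is only first-order accurate. We determine, up to constants, the best that any features can do. For an $\alpha$-Hölder value function on $[0,1]^d$ and effective horizon $H=1/(1-\gamma)$, the least worst-case bias with $K$ features is of order $\min\{t,t^\alpha\}$, where $t=HK^{-1/d}$. Hence bias $\epsilon$ takes $\Theta(H^d\epsilon^{-d/\alpha})$ features: smoothness improves the dependence on the accuracy but never on the horizon. The lower bound holds even if the marginal density ratio is at most 5. The upper bound is attained by a new basis, *tilted tile coding*. For $\alpha\ge2$, we also show that replacing least squares with the best possible linear regressor changes the count to $\Theta(H^{d/2}\epsilon^{-d/\alpha})$.

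## 1 Introduction

Offline policy evaluation (OPE) asks for the value of a policy given a fixed set of transition records. One of its basic algorithms is the linear direct method (DM), also known as LSTD$Q$, which computes the fixed point of fitted Q-evaluation with linear regression.

Miyaguchi (2021) showed that the asymptotic error of linear DM is an inner product of two approximation residuals, provided that the features are *compatible* with the environment. Compatibility means that the projected Bellman equation is nonsingular. That paper proves that tabular features are always compatible and deduces the consistency of tile coding. It identifies the control of compatibility for other features as its main obstacle, and proposes smoother bases, such as splines, as a route to faster rates.

Two demands on the features thus compete. They should approximate smooth functions to high order, and they should be safe whatever the unknown dynamics are. We ask: *how many features does it take to meet both demands?*

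We answer this by optimizing over all feature mappings with an intercept. With $H=1/(1-\gamma)$,

$$
\inf_{K\text{ features}}\ \sup_{Q^\pi\ \alpha\text{-smooth}}\ |\text{bias}|\ \asymp\ \min\{t,t^\alpha\},\qquad t=\frac{H}{K^{1/d}}.\qquad\text{(informal)}
$$

Every order of accuracy is therefore available at every discount factor, with no assumption on the dynamics. However, no choice of features gives a small bias before $K$ is of order $H^d$. Moreover, splines and all other bases with the optimal approximation rate have *unbounded* worst-case bias once $H$ and $K$ exceed a constant. Table 1 summarizes the results.

Table 1: Number of features for worst-case bias $\epsilon\le1$. The last two rows change the algorithm.

| Method | Number of features | Section |
|---|---|---|
| Linear DM, tile coding | $O(H^d\epsilon^{-d})$ | 2.3 |
| Linear DM, splines ($\alpha>1$) | bias unbounded for large $H,K$ | 3.1.1 |
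| **Linear DM, best features** | $\Theta(H^d\epsilon^{-d/\alpha})$ | 3.1 |
| **Best linear regressor** ($\alpha\ge2$) | $\Theta(H^{d/2}\epsilon^{-d/\alpha})$ | 3.3 |
| Sup-norm Bellman residual minimization | $O(H^{d/\alpha}\epsilon^{-d/\alpha})$ | 3.1.1 |

Section 2 sets up the problem and Section 3 states the results. Section 4 compares them with earlier work, and Section 5 discusses their limitations. The main text contains proof sketches, and the appendix contains the full proofs.

## 2 Preliminary

We fix notation in Section 2.1, describe the environments in Section 2.2, and define the estimators in Section 2.3.

### 2.1 Basic Notation

State-action pairs $x=(s,a)$ range over $\mathcal X=\mathcal S\times\mathcal A=[0,1]^d$. The first coordinate belongs to the state, and $\mathcal A$ may be a single point. We write $\langle f\rangle_p$ for the mean of $f$ under a density $p$, and $f_\pm:=\max\{\pm f,0\}$.

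Let $\mu$ be the marginal density of the state-action pairs in the data. We write $\mu(E)$ for the mass of a set, $(f,g):=\langle fg\rangle_\mu$, and $\|\cdot\|_1,\|\cdot\|_2$ for the norms of $L^1(\mu),L^2(\mu)$. The symbol $\|\cdot\|_\infty$ denotes the supremum norm and the operator norm it induces.

Fix $\alpha\ge1$. The Hölder norm $\|f\|_{C^\alpha}$ is the maximum of the suprema of the partial derivatives of order at most $\lceil\alpha\rceil-1$ and the Hölder constants, with exponent $\alpha-\lceil\alpha\rceil+1$, of those of top order.

**Assumption 1** (Exploration). *$0<c_\mu\le\mu(x)\le C_\mu<\infty$ for all $x\in\mathcal X$.*

This assumption holds throughout. Unless stated otherwise, positive constants $c,C$ depend only on $(d,\alpha,c_\mu,C_\mu)$ and may change between lines. They never depend on $K$ or $\gamma$.

### 2.2 Problem Setup

An *instance* consists of an initial density $p_0$, a transition density $p_T$, $[0,1]$-valued rewards with mean $\bar r$, and a target policy $\pi$. Let $p_0^\pi(s,a):=p_0(s)\pi(a|s)$ and

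$$
(Pf)(x):=\int f(s',a')\,p_T(s'|x)\,\pi(a'|s')\,\mathrm ds'\,\mathrm da'.
$$

For a discount factor $\gamma\in[0,1)$, let $H:=1/(1-\gamma)$. The value function solves $Q^\pi=\bar r+\gamma PQ^\pi$, and the policy value is $J(\pi)=\langle Q^\pi\rangle_{p_0^\pi}$. Let $\nu$ be the normalized discounted state-action density of $\pi$.

**Definition 1** (Instance classes). *We consider three classes $\mathfrak P_{\rm bdd}\subset\mathfrak P_{\rm cov}\subset\mathfrak P$.*

1. *$\mathfrak P$ consists of the instances with $\|Q^\pi-b\|_{C^\alpha}\le1$ for some $b\in\mathbb R$.*
2. *$\mathfrak P_{\rm cov}$ additionally requires $\nu\le5\mu$.*
3. *$\mathfrak P_{\rm bdd}$ additionally requires $p_0^\pi\le5\mu$ and $p_T(s'|x)\pi(a'|s')\le5\mu(s',a')$.*

### 2.3 Linear Direct Estimators

A *feature mapping* is a bounded $\phi:\mathcal X\to\mathbb R^K$ such that $\Sigma:=\langle\phi\phi^\top\rangle_\mu$ is invertible and the span $\mathcal F_\phi$ of its coordinates contains the constants. Its least-squares projection is $\Pi_\phi f:=\phi^\top\Sigma^{-1}\langle\phi f\rangle_\mu$. It is convenient to allow more general regression steps.

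**Definition 2** (Linear regressor). *A linear regressor is a finite-rank linear map $T$ on the bounded measurable functions with $T1=1$. It is compatible with an instance if $I-\gamma TP$ is invertible. In that case, $Q^T$ denotes the solution of $Q=T(\bar r+\gamma PQ)$, and $J^T:=\langle Q^T\rangle_{p_0^\pi}$.*

For $T=\Pi_\phi$, this is the compatibility condition of Miyaguchi (2021), and $J^T$ is the large-sample limit of linear DM. Substituting $\bar r=Q^\pi-\gamma PQ^\pi$ gives the error equation

$$
Q^T-Q^\pi=(TQ^\pi-Q^\pi)+\gamma TP(Q^T-Q^\pi).\tag{1}
$$

**Definition 3** (Worst-case bias and approximation error). *For a class $\mathfrak Q$ of instances, let $\mathcal E(T;\mathfrak Q)$ be the supremum of $|J^T-J(\pi)|$ over the compatible instances in $\mathfrak Q$. Let*

$$
e(T):=\sup\{\|Tq-q\|_1:\|q\|_{C^\alpha}\le1\}.
$$

Incompatible instances are left out of the supremum, which only strengthens the lower bounds. The regressors in our upper bounds are compatible with every instance, by the following standard criterion.

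**Proposition 1.** *Let a linear regressor $T$ be a projection onto $\mathcal F$ with $\|T\|_\infty\le1+\frac1{2H}$. Then $T$ is compatible with every instance, and*

$$
\|Q^T-Q^\pi\|_\infty\le5H\inf_{f\in\mathcal F}\|f-Q^\pi\|_\infty .
$$

Tile coding on a uniform grid has $\|\Pi_\phi\|_\infty=1$, so its bias is at most $CHK^{-1/d}$.

## 3 Main Results

We first characterize the least bias of linear DM. We then describe the features that attain it, and finally turn to general linear regressors.

### 3.1 Least Worst-Case Bias of Linear DM

**Theorem 2.** *Let $K\ge1$, $\gamma\in[0,1)$ and $t:=HK^{-1/d}$.*

1. *There is a mapping $\phi$ with at most $K$ features, depending on $\mu$ only through $C_\mu/c_\mu$, that is compatible with every instance and satisfies $\|\Pi_\phi\|_\infty\le3/2$ and*
$$\mathcal E(\Pi_\phi;\mathfrak P)\le C\min\{t,t^\alpha\}.$$
2. *Every mapping $\phi$ with at most $K$ features satisfies*
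$$\mathcal E(\Pi_\phi;\mathfrak P_{\rm cov})\ge c\min\{t,t^\alpha\}.$$
3. *If $\|\Pi_\phi\|_\infty\le\Lambda$, the lower bound holds over $\mathfrak P_{\rm bdd}$, with $c$ also depending on $\Lambda$.*

*Proof.* (Sketch.) The upper bound uses the features of Section 3.2. For the lower bounds, environments that ignore the current state show that the bias is at least $He(\Pi_\phi)/32$. It remains to apply Theorem 3 below. See Section A. $\square$

Unconstrained features can achieve $e(\Pi_\phi)\asymp K^{-\alpha/d}$. The next theorem, which is the core of the paper, shows how much is lost by requiring merely that the worst-case bias be finite.

**Theorem 3** (Order barrier). *Let $\phi$ have at most $K$ features. If $\mathcal E(\Pi_\phi;\mathfrak P_{\rm cov})<\infty$, then*

$$
e(\Pi_\phi)\ge c\,\min\{H,K^{1/d}\}^{\alpha-1}\,K^{-\alpha/d}.\tag{2}
$$

*The same holds, with $c$ also depending on $\Lambda$, if $\mathcal E(\Pi_\phi;\mathfrak P_{\rm bdd})<\infty$ and $\|\Pi_\phi\|_\infty\le\Lambda$.*

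*Proof.* (Sketch.) Finite bias forces $\Pi_\phi$ to preserve nonnegativity up to an $L^1$ error of order $1/H+e(\Pi_\phi)$. The range of such a projection is nearly closed under the tent map $v\mapsto|2v-1|$. Each application of this map doubles the frequency of a triangle wave, and it only doubles the error in approximating the wave. If (2) failed, repeated folding would produce more well-approximated waves than a $K$-dimensional space can hold. See Section B. $\square$

#### 3.1.1 Implications and Interpretations

**The horizon exponent is always $d$.** By Theorem 2, bias $\epsilon\le1$ takes $\Theta(H^d\epsilon^{-d/\alpha})$ features. This cost comes from the projected fixed point, not from a lack of expressive power. Indeed, a minimizer $f$ of $\|\bar r+\gamma Pf-f\|_\infty$ over a space $\mathcal F$ satisfies

$$
\|f-Q^\pi\|_\infty\le H\|\bar r+\gamma Pf-f\|_\infty\le2H\inf_{f'\in\mathcal F}\|f'-Q^\pi\|_\infty .
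$$

For piecewise polynomials, the right-hand side is $O(HK^{-\alpha/d})$.

**Classical high-order bases are unsafe.** Let $\alpha>1$, and suppose that $\mathcal F_\phi$ approximates the unit Hölder ball in $L^2(\mu)$ to within $AK^{-\alpha/d}$. Splines, wavelets and piecewise polynomials of sufficient order do so with a fixed $A$. Then (2) shows that

$$
\mathcal E(\Pi_\phi;\mathfrak P_{\rm cov})=\infty\qquad\text{whenever}\qquad\min\{H,K^{1/d}\}^{\alpha-1}>A/c .
$$

For bases with bounded Lebesgue constants $\|\Pi_\phi\|_\infty$, this happens even with bounded transition densities. Adding more features of the same kind does not help. In the worst-case sense, this answers the question of Miyaguchi (2021) about smooth bases in the negative.

### 3.2 Tilted Tile Coding

The optimal features keep one parameter per tile, but each tile borrows its shape from a polynomial fitted over a much larger block.

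**Definition 4** (Tilted tile coding). *Divide $\mathcal X$ into $m^d$ equal cubes, called blocks, and each block into $N^d$ equal cubes, called tiles. Let $y_1,\dots,y_K$ be the tile centers, where $K=(mN)^d$. For $\theta\in\mathbb R^K$, let $\mathsf p_\theta$ be, on each block, the least-squares polynomial of degree at most $\lceil\alpha\rceil-1$ for the data $(y_k,\theta_k)$ of that block. Define $\phi$ by*

$$
\theta^\top\phi(x):=\theta_k+\mathsf p_\theta(x)-\mathsf p_\theta(y_k)\qquad\text{for }x\text{ in tile }k.
$$

Let $\kappa:=4C_\mu/c_\mu$. Call a probability measure *balanced* if the masses of any two tiles differ by a factor of at most $\kappa$. In particular, $\mu$ is balanced.

**Proposition 4.** *There is $C_0=C_0(d,\alpha,\kappa)\ge1$ such that the following hold for $N=\lceil C_0H\rceil$ and every $m\ge1$.*

1. *Under every balanced measure, the Gram matrix of $\phi$ is invertible, and the least-squares projection has supremum norm at most $1+\frac1{2H}$.*
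2. *For $1\le\beta\le\alpha$, we have $\inf_{f\in\mathcal F_\phi}\|f-q\|_\infty\le C\|q\|_{C^\beta}\,m^{-\beta}/N$.*

By Proposition 1, the bias on $\mathfrak P$ is at most $Cm^{-\alpha}$.

The estimator is still linear DM, so it remains doubly robust. Theorem 6 of Miyaguchi (2021) states that the bias equals $-H(\mathcal R_B,\mathcal R_\chi)$, where $T=\Pi_\phi$, $\mathcal R_B=\bar r+\gamma PQ^T-Q^T$ and $\mathcal R_\chi=(I-T)(\nu/\mu)$. Here $\|\mathcal R_B\|_\infty\le2\|Q^T-Q^\pi\|_\infty$. For $1\le\beta\le\alpha$, the bias is therefore also at most $C\|\nu/\mu\|_{C^\beta}\,m^{-\alpha-\beta}$.

Proposition 4 also applies to the empirical measure, whose balance can be checked from the data. Suppose that each query $x_i$ is chosen arbitrarily given the past, and that $(r_i,s_i')$ is then drawn from the environment. Let $\hat Q$ be the value function that linear DM computes from $n$ such records.

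**Proposition 5.** *Use the features of Proposition 4 on an instance in $\mathfrak P$, and let $0<\delta<1$. If the empirical measure of $x_1,\dots,x_n$ is balanced, then $\hat Q$ exists and fitted Q-evaluation converges to it. Outside an event of probability $\delta$, balance also implies*

$$
\|\hat Q-Q^\pi\|_\infty\le C\left(m^{-\alpha}+H\sqrt{\frac{K\ln(2K/\delta)}{n}}\right).
$$

*For i.i.d. queries from $\mu$, balance fails with probability at most $2K\exp(-c_\mu n/(8K))$.*

For fixed $\gamma$, the choice $m\asymp(n/\ln n)^{1/(2\alpha+d)}$ gives the rate $(\ln n/n)^{\alpha/(2\alpha+d)}$. This matches the sup-norm minimax lower bound of Chen and Qi (2022, Theorem 2).

### 3.3 General Linear Regressors

One might try to avoid the barrier by changing the regression step. Definition 2 covers weighted least squares, ridge regression with an unpenalized intercept, fixed instrumental variables, and linear smoothers on $K$ fixed design points that preserve constants. At best, these halve the exponent of the horizon.

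**Theorem 6.** *Let $\alpha\ge2$, $K\ge1$ and $u:=H^{1/2}K^{-1/d}$. Every linear regressor of rank at most $K$ satisfies*

$$
\mathcal E(T;\mathfrak P_{\rm cov})\ge c\min\{u^2,u^\alpha\}.
$$

*Conversely, some weighted least-squares projection $T$ of rank at most $K$ is compatible with every instance and satisfies $\mathcal E(T;\mathfrak P)\le C\min\{u^2,u^\alpha\}$.*

*Proof.* (Sketch.) Finite bias again forces approximate positivity. Without orthogonality, multiplying a frequency by $D$ multiplies the error by $D^2$ instead of $D$. The upper bound corrects multilinear interpolation in the way that Definition 4 corrects tile coding. See Section C. $\square$

## 4 Related Work

Most analyses of linear OPE take the features as given. Wang et al. (2020) and Amortila et al. (2020) construct features and environments that are hard despite realizability. Perdomo et al. (2022), Amortila et al. (2023) and Amortila et al. (2026) describe the solvability, the approximation factor and the statistical error in terms of quantities that depend on both the features and the dynamics. Our order of quantifiers is different: the features are optimized first, and the environment is chosen afterward.

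The closest negative result is due to Hutter et al. (2019). They characterize when the projected Bellman equation has a unique solution in every environment, and find that state aggregation is safe while most features are not. Our Lemma 8 uses the same device of sending transitions to the places where a function is high or low. The sup-norm criterion in Proposition 1 goes back to Gordon (1995) and Tsitsiklis and Van Roy (1996). These works do not determine how accurate $K$ safe features can be.

Maran and Szepesvári (2026) reduce the Lebesgue constant of polynomial regression to $O(1)$ by doubling the number of features and regularizing. The contraction argument for a Bellman fixed point needs $1+O(1/H)$, and Theorem 6 shows that safety costs a power of $H$ when $\alpha>2$. Chen and Qi (2022) attain optimal rates with spline and wavelet sieves under bounded transition densities and further sieve conditions. Proposition 5 needs neither. Van der Laan and Kallus (2026) stabilize fitted Q-evaluation with occupancy weights. Those weights depend on the environment, so they lie outside our lower bounds.

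The case of exactly positive operators is classical. A positive orthogonal projection that fixes the constants is a conditional expectation (Douglas, 1965), so the sufficient condition in Proposition 9 of Miyaguchi (2021) covers only tabular spans. Positive operators of finite rank are at most second-order accurate (Korovkin, 1960; Videnskii, 1981). Theorems 3 and 6 give sharp finite-horizon counterparts of these two facts, and Section C uses Korovkin's test functions.

We borrow two further ideas. Telgarsky (2016) iterates the tent map to create oscillations, in the study of network depth. Perturbing a space of step functions so that it contains a prescribed subspace is familiar from Banach space theory (Pełczyński and Rosenthal, 1975).

## 5 Concluding Remarks

We have determined the least worst-case bias of linear DM on smooth value functions, up to constants independent of the number of features and the discount factor. It is governed by the single parameter $HK^{-1/d}$. For general linear regressors, the corresponding parameter is $H^{1/2}K^{-1/d}$.

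**Limitation.** The lower bounds concern regressors that preserve constants and are fixed before the instance is seen. They are not information-theoretic. The hard instances depend on the regressor, and $\mu$ is an external query distribution that need not arise from a behavior policy. We have normalized the Hölder radius to one and have not optimized the dependence of the constants on $d$.

**Future Work.** The weights in Theorem 6 discard most of the data, so the best trade-off between rank and variance remains open. It is also open whether the third part of Theorem 2 holds without a bound on the Lebesgue constant.

# A Proof of Theorem 2

Call a bounded function $w\ge0$ with $\langle w\rangle_\mu=1$ a *weight*. For any dynamics and any $q$ with $\|q\|_{C^\alpha}\le1/8$, the mean reward

$$
\bar r:=\tfrac12+q-\gamma Pq\in[\tfrac14,\tfrac34]\tag{3}
$$

gives $Q^\pi=H/2+q$. The resulting instance belongs to $\mathfrak P$, and $TQ^\pi-Q^\pi=Tq-q$.

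**Lemma 7.** *Every linear regressor satisfies $\mathcal E(T;\mathfrak P_{\rm bdd})\ge He(T)/32$.*

*Proof.* Write $\mathcal E$ for the left-hand side. Given a weight $w\le5$, factor $w\mu$ into a state density and a policy. Draw the initial state and all later states from that state density, and use the rewards (3). This instance is in $\mathfrak P_{\rm bdd}$. It is compatible because $TPf$ is the constant $(f,w)$.

Pairing (1) with $w$ gives $J^T-J(\pi)=H(Tq-q,w)$. After rescaling, $|(Tq-q,w)|\le8\mathcal E/H$ whenever $\|q\|_{C^\alpha}\le1$. The choices $w=1$ and $w=1_E+1-\mu(E)$ yield $|(Tq-q,1_E)|\le16\mathcal E/H$ for every measurable $E$. Apply this to the sets where $Tq-q$ is positive and negative. $\square$

Parts 2 and 3 of Theorem 2 are trivial if the bias is infinite. Otherwise they follow from Lemma 7 and Theorem 3, since

$$
H\min\{H,K^{1/d}\}^{\alpha-1}K^{-\alpha/d}=\min\{t^\alpha,t\}.
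$$

For part 1, let $N=\lceil C_0H\rceil$. If $K\ge N^d$, then $t\le1$. Tilted tile coding with $m=\lfloor K^{1/d}/N\rfloor$ then has bias at most $Cm^{-\alpha}\le Ct^\alpha$, by Propositions 1 and 4. If $K<N^d$, then $t\ge c$. Ordinary tile coding with $\lfloor K^{1/d}\rfloor^d$ tiles then has bias at most $Ct\le C\min\{t,t^\alpha\}$. $\square$

# B Proof of Theorem 3

When $H$ is bounded by a constant, (2) follows from Proposition 11 in Section D. We may therefore assume that $H$ exceeds any fixed constant. In particular $H\ge2$, so $1/\gamma\le1+2/H$.

Cut $\mathcal X$ along its first coordinate into four slabs $I_1,\dots,I_4$ of $\mu$-mass $1/4$. Each has width at least $1/(4C_\mu)$. For each $k$, choose a smooth $[0,1]$-valued function of the first coordinate that vanishes outside $I_k$ and within $1/(80C_\mu)$ of its two ends, and equals 1 at the points of $I_k$ at least $1/(40C_\mu)$ from both ends. Its mean is at least $1/5$, so normalizing it gives a weight $b_k\le5$. Choose also a smooth $\chi_k:\mathcal X\to[0,1]$ that vanishes outside $I_k$ and equals 1 wherever $b_k>0$. All these functions can be taken with $C^\alpha$-norm at most $C$.

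### B.1 Finite Bias Forces Approximate Positivity

**Lemma 8.** *Let $T$ be a linear regressor with $\mathcal E(T;\mathfrak P_{\rm cov})<\infty$. Let $w$ be a weight that vanishes on $I_k$, and let $g:\mathcal X\to[0,1]$ satisfy $gb_k=0$. Then*

$$
(Tg,w)-(Tg,b_k)\le1/\gamma .
$$

*If $w\le5$, it suffices to assume $\mathcal E(T;\mathfrak P_{\rm bdd})<\infty$.*

*Proof.* Suppose that $\lambda:=(Tg,w-b_k)>1/\gamma$, and fix $j\ne k$. Since $T$ has finite rank, there is a smooth $q\ne0$ supported in $I_j$ with $Tq=0$, $\langle q\rangle_\mu=0$ and $\|q\|_{C^\alpha}\le1/8$.

We may assume $(q,w)\ne0$. Otherwise, mix into $w$ a small proportion of the weight $4\cdot1_{I_j}+q\le5$, whose inner product with $q$ is $\|q\|_2^2>0$. This preserves $\lambda>1/\gamma$ and all the hypotheses on $w$.

The densities $b_k\mu$ and $w\mu$ live on disjoint sets of states. They therefore factor into state densities and one common policy. For $0\le\rho<1/(\gamma\lambda)$, mixing these two state densities gives dynamics with

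$$
Pf=(1-\rho g)\,(f,b_k)+\rho g\,(f,w).
$$

Use the rewards (3). The nonzero eigenvalues of $TP$ are among those of

$$
\begin{pmatrix}1-\rho(Tg,b_k)&\rho(Tg,b_k)\\1-\rho(Tg,w)&\rho(Tg,w)\end{pmatrix},
$$

which are $1$ and $\rho\lambda$. Hence the instance is compatible.

Let $z_0:=(Q^T-Q^\pi,b_k)$ and $z_1:=(Q^T-Q^\pi,w)$. Pairing (1) with $w-b_k$ gives

$$
z_1-z_0=-(q,w)+\gamma\rho\lambda\,(z_1-z_0).
$$

Thus $|z_1-z_0|\to\infty$ as $\rho\uparrow1/(\gamma\lambda)$.

Take $p_0^\pi=((1-\vartheta)b_k+\vartheta w)\mu$ with $\vartheta\in\{0,1/\|w\|_\infty\}$. The bias is $z_0+\vartheta(z_1-z_0)$, which is unbounded for at least one of the two choices. Because $gb_k=0$, the coefficient of $w\mu$ in the state-action density never increases over time. Since $b_k$ and $w$ have disjoint supports, it follows that $\nu\le5\mu$. If $w\le5$, the instances also lie in $\mathfrak P_{\rm bdd}$. In either case we have a contradiction. $\square$

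For the rest of Section B, write $\Pi:=\Pi_\phi$, $e:=e(\Pi)$ and $\eta:=1/H+e$. Orthogonality gives $e\le1$.

**Lemma 9.** *If $\mathcal E(\Pi;\mathfrak P_{\rm bdd})<\infty$, then $\|(\Pi f)_-\|_1\le C\eta$ for every $f:\mathcal X\to[0,1]$. If $\mathcal E(\Pi;\mathfrak P_{\rm cov})<\infty$, then in addition $\Pi$ has norm at most $C$ on $L^\infty(\mu)$.*

*Proof.* For $|g|\le1$ and every $l$, self-adjointness gives

$$
|(\Pi g-g,b_l)|=|(g,\Pi b_l-b_l)|\le Ce.\tag{4}
$$

Hence, whenever Lemma 8 applies to $g$ and $w$,

$$
(\Pi g,w)\le1+C\eta.\tag{5}
$$

Fix $i,j\in\{1,\dots,4\}$, and choose distinct $k,l\notin\{i,j\}$. Put

$$
f_i:=f1_{I_i},\qquad E:=I_j\cap\{\Pi f_i<0\},\qquad g:=1-\chi_k-f_i,\qquad w:=1_E+(1-\mu(E))b_l .
$$

Then $0\le g\le1$, $gb_k=0$, and $w\le5$ is a weight that vanishes on $I_k$. Moreover, $g=1$ on $I_l$ and $\chi_k=0$ on $E$. Using (4) and $\|\Pi\chi_k-\chi_k\|_1\le Ce$, we obtain

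$$
\begin{aligned}
(\Pi g,w)&=\mu(E)-(\Pi\chi_k,1_E)-(\Pi f_i,1_E)+(1-\mu(E))(\Pi g,b_l)\\
&\ge1+\|1_{I_j}(\Pi f_i)_-\|_1-Ce .
\end{aligned}
$$

Comparing with (5) and summing over $i$ and $j$ proves the first claim.

For the second claim, apply (5) to $g=f_i$ and $w=1_E/\mu(E)$, where $E\subset I_j$ is any set of positive mass. This gives $\Pi f_i\le C$ almost everywhere, and hence $\Pi f\le C$. Finally, if $|v|\le1$, then $\pm\Pi v=2\Pi\frac{1\pm v}2-1\le C$ almost everywhere. $\square$

Under either hypothesis of Theorem 3, $\Pi$ thus has norm at most some $\Lambda\ge1$ on $L^\infty(\mu)$, and by self-adjointness also on $L^1(\mu)$. Under the first hypothesis, $\Lambda\le C$. Constants in the rest of Section B may depend on $\Lambda$.

### B.2 Folding

Let $\tau(v):=|2v-1|$ on $[0,1]$, and let $\tau^j$ be its $j$-th iterate.

**Lemma 10.** *Suppose that $\|(\Pi f)_-\|_1\le\eta_0$ for all $f:\mathcal X\to[0,1]$. Then, for all $g:\mathcal X\to[0,1]$ and $j\ge0$,*

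$$
\|(I-\Pi)(\tau^j\circ g)\|_1\le2^{j+2}\Lambda\big(\|\Pi g-g\|_1+24\Lambda\eta_0\big).
$$

*Proof.* For $f:\mathcal X\to[0,1]$, let $\bar f$ be $\Pi f$ clipped to $[0,1]$. We first show that

$$
\|(I-\Pi)(\tau\circ\bar f)\|_1\le24\Lambda\eta_0.\tag{6}
$$

The hypothesis, applied to $f$ and $1-f$, gives $\|\bar f-\Pi f\|_1\le2\eta_0$. Let $v:=2\bar f-1$. Since $\Pi^2=\Pi$,

$$
\|v-\Pi v\|_1=2\|(I-\Pi)(\bar f-\Pi f)\|_1\le8\Lambda\eta_0 .
$$

The identities $\Pi|v|=\Pi v+2\Pi(v_-)=-\Pi v+2\Pi(v_+)$ imply

$$
\Pi|v|\ge|\Pi v|-2\big(\Pi(v_+)\big)_--2\big(\Pi(v_-)\big)_- .
$$

Therefore $\|(|v|-\Pi|v|)_+\|_1\le8\Lambda\eta_0+4\eta_0\le12\Lambda\eta_0$. The function $|v|-\Pi|v|$ has mean zero because $1\in\mathcal F_\phi$. Its $L^1$-norm is thus twice that of its positive part, which proves (6).

Now let $g_0:=g$, $g_{j+1}:=\tau\circ\bar g_j$ and $A:=\|\Pi g-g\|_1+24\Lambda\eta_0$. By (6), $\|\Pi g_j-g_j\|_1\le A$ for every $j$. Clipping can only move $\Pi g_j$ closer to $g_j$, so $\|\bar g_j-g_j\|_1\le A$.

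Since $\tau$ is 2-Lipschitz, the numbers $A_j:=\|g_j-\tau^j\circ g\|_1$ satisfy $A_0=0$ and $A_{j+1}\le2(A+A_j)$. Hence $A_j\le(2^{j+1}-2)A$, and

$$
\|(I-\Pi)(\tau^j\circ g)\|_1\le A+2\Lambda A_j\le2^{j+2}\Lambda A.\qquad\square
$$

### B.3 Counting Triangle Waves

The triangle wave

$$
Z(v):=1-2\operatorname{dist}(v,\mathbb Z)=\frac12+\sum_{l\ge1\text{ odd}}\frac4{\pi^2l^2}\cos(2\pi lv)
$$

satisfies $\tau(Z(v))=Z(2v)$. (In trigonometric expressions, $\pi$ is the usual constant.) Let

$$
M:=\lceil(8C_\mu K/c_\mu^2)^{1/d}\rceil,\qquad Z_\omega(x):=Z(\omega^\top x)-\tfrac12,\qquad\omega\in\{M+1,\dots,2M\}^d .
$$

Each $Z_\omega$ has Lebesgue $L^1$-norm $1/4$, so $\|Z_\omega\|_1\ge c_\mu/4$.

The cosine coefficients of $Z$ sum to $1/2$. Applying Proposition 12 for each $l$, followed by Minkowski's inequality, gives $\sum_\omega\|\Pi Z_\omega\|_2^2\le C_\mu K/8$. Hence some $\omega$ has $\|\Pi Z_\omega\|_1\le\|\Pi Z_\omega\|_2\le c_\mu/8$. For this $\omega$,

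$$
\|(I-\Pi)Z_\omega\|_1\ge c_\mu/8.\tag{7}
$$

Round the corners of $Z$ to get a smooth 1-periodic function $\psi:\mathbb R\to[0,1]$ that equals $Z$ outside a fraction $\vartheta:=c_\mu/(64\Lambda C_\mu)$ of each period. For $D=2^j\le M$, let $g(x):=\psi(\omega^\top x/D)$. Then $\|g\|_{C^\alpha}\le C(M/D)^\alpha$.

As the first coordinate runs over $[0,1]$, the argument $\omega^\top x/D$ covers at least one period. Thus $\tau^j\circ g=Z_\omega+\frac12$ outside a set of Lebesgue measure at most $2\vartheta$. By (7),

$$
\|(I-\Pi)(\tau^j\circ g)\|_1\ge c_\mu/8-4\Lambda C_\mu\vartheta=c_\mu/16 .
$$

By Lemmas 9 and 10, the left-hand side is at most $CD\big((M/D)^\alpha e+1/H\big)$. So there is $c_1>0$ such that

$$
\frac DH+D^{1-\alpha}M^\alpha e\ge c_1\qquad\text{for every power of two }D\le M .
$$

We may assume $H\ge2/c_1$. Let $D$ be the largest power of two not exceeding $\min\{M,c_1H/2\}$. Then $e\ge\frac{c_1}2D^{\alpha-1}M^{-\alpha}$. Since $M\asymp K^{1/d}$, this is (2). $\square$

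# C Proof of Theorem 6

### C.1 Lower Bound

Assume $\mathcal E(T;\mathfrak P_{\rm cov})<\infty$, and write $e:=e(T)$, which is finite by Lemma 7. By the same lemma, it suffices to prove

$$
e\ge c\min\{H^{1/2},K^{1/d}\}^{\alpha-2}K^{-\alpha/d}.\tag{8}
$$

By Proposition 11, we may again assume that $H$ exceeds any fixed constant. We use the slabs and cutoff functions of Section B.

*Approximate positivity.* Let $Sf:=Tf-(Tf,b_4)$ and $R:=S-I$. The range of $S$ lies in that of $T$. If $qb_4=0$, then $(Tq,b_4)=(Tq-q,b_4)$, so

$$
\|Rq\|_1\le6e\|q\|_{C^\alpha}.\tag{9}
$$

Apply Lemma 8 with $w=1_E/\mu(E)$ for sets $E\subset I_1$. It shows that $Sg\le1+2/H$ almost everywhere on $I_1$ whenever $0\le g\le1$ and $gb_4=0$.

Let $f:\mathcal X\to[0,1]$ vanish outside $I_1$. Taking $g=f$ and $g=1-\chi_4-f$ gives

$$
-\Delta\le Sf\le2\quad\text{a.e. on }I_1,\qquad\Delta:=2/H+|R(1-\chi_4)|.\tag{10}
$$

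By (9), $\|\Delta\|_1\le C(1/H+e)$.

*Raising the frequency.* Let $1\le D\le M$ be integers and let $\omega\in\{M+1,\dots,2M\}^d$. Put $v(x):=2\pi\omega^\top x/D$ and $f_\omega:=\chi_1\cos(Dv)$. For $y\in\mathbb R$, the $2\pi$-periodic function

$$
G_y(v):=\cos(Dv)-\cos(Dy)+D\sin(Dy)\sin(v-y)
$$

vanishes at $y$ together with its derivative, and $|G_y''|\le2D^2$. Hence

$$
|G_y(v)|\le D^2\operatorname{dist}(v-y,2\pi\mathbb Z)^2\le5D^2(1-\cos(v-y)).
$$

The functions $F_y^\pm:=\chi_1\big[5D^2(1-\cos(v-y))\pm G_y(v)\big]$ therefore take values in $[0,20D^2]$. By (10), $SF_y^\pm\ge-20D^2\Delta$ almost everywhere on $I_1$.

Each $F_y^\pm$ equals $\pm f_\omega$ plus a combination of $\chi_1$, $\chi_1\cos v$ and $\chi_1\sin v$. The coefficients are continuous in $y$ and bounded by $CD^2$. By passing through rational $y$, we may use one null set for all $y$.

At a point $x$, choose $y=v(x)$. Then $F_y^\pm(x)=0$, so $(SF^\pm_y)(x)=(RF^\pm_y)(x)$. It follows that, almost everywhere on $I_1$,

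$$
|Rf_\omega|\le CD^2\big(\Delta+|R\chi_1|+|R(\chi_1\cos v)|+|R(\chi_1\sin v)|\big).
$$

By (9), $\|1_{I_1}Rf_\omega\|_1\le CB$, where $B:=D^2\big(1/H+(M/D)^\alpha e\big)$.

*Counting.* Let $\Omega:=I_1\cap\{\Delta\le1\}$. Applying (10) to the positive and negative parts of $f_\omega$ shows that $|Rf_\omega|\le4$ almost everywhere on $\Omega$. With Markov's inequality on $I_1\setminus\Omega$, we get

$$
\|f_\omega-1_\Omega Sf_\omega\|_2^2\le4\|1_{I_1}Rf_\omega\|_1+\|\Delta\|_1\le CB.\tag{11}
$$

All the functions $1_\Omega Sf_\omega$ lie in one space of dimension at most $K$.

The function $\chi_1$ equals 1 on a slab of width at least $1/(5C_\mu)$. For $M\ge5C_\mu$, this gives $\|f_\omega\|_2^2\ge c_\mu/(20C_\mu)=:2c_2$. Choose $M\asymp K^{1/d}$ with $M\ge5C_\mu$ and $C_\mu K/(2M^d)\le c_2$. By Proposition 12, some $f_\omega$ has squared distance at least $c_2$ from that space. Thus (11) gives $B\ge c_3>0$ for every $D\le M$.

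We may assume $H\ge2/c_3$. The choice $D=\min\{M,\lfloor(c_3H/2)^{1/2}\rfloor\}$ yields $e\ge\frac{c_3}2D^{\alpha-2}M^{-\alpha}$, which is (8). $\square$

### C.2 Upper Bound

Use the blocks and tiles of Definition 4, with sides $h=1/m$ and $\ell=h/N$. Now let $y_k$ range over the $(mN+1)^d$ tile *vertices*, and let $\mathcal I$ denote multilinear interpolation on each tile. Since $\mathcal I$ is positive and reproduces affine functions, its error is at most $C\ell^2$ times the Lipschitz constant of the gradient.

On each block, let $\mathsf p_\theta$ be the least-squares polynomial of degree at most $\lceil\alpha\rceil-1$ for the values $\theta_k$ at the $(N+1)^d$ vertices of the closed block. Define the features by

$$
\theta^\top\phi=U\theta:=\mathcal I\theta+\mathsf p_\theta-\mathcal I\mathsf p_\theta .
$$

The bound (12) in Section E.2 holds for this fit by the same proof. It gives $\|U\|_\infty\le1+C/N^2$.

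If $\theta_k=q(y_k)$ and $\|q\|_{C^\alpha}\le1$, then $q-U\theta=(I-\mathcal I)(q-\mathsf p_\theta)$ on each block. Subtracting a Taylor polynomial, as in Section E.2, shows that $\nabla(q-\mathsf p_\theta)$ is $Ch^{\alpha-2}$-Lipschitz there. Hence $\|q-U\theta\|_\infty\le Ch^\alpha/N^2$.

Let $\sigma$ be the sum over $k$ of $\mu$ conditioned on the ball of radius $\rho$ around $y_k$. This is a bounded reweighting of $\mu$. Its least-squares projection is $T=U(WU)^{-1}W$, where $(Wg)_k:=\int\phi_kg\,\mathrm d\sigma$.

As $x\to y_j$, we have $\phi_k(x)\to1$ if $k=j$ and $\phi_k(x)\to0$ otherwise. Hence $\|W\|_\infty\to1$ and $WU\to I$ as $\rho\to0$. With $N=\lceil CH^{1/2}\rceil$ for a large $C$, and $\rho$ small enough, we get $\|T\|_\infty\le1+\frac1{2H}$. Proposition 1 then bounds the bias by $Cm^{-\alpha}$.

If $K\ge(2N)^d$, then $u\le1$, and $m=\lfloor K^{1/d}/(2N)\rfloor$ gives bias at most $Cu^\alpha$. Otherwise $u\ge c$. In that case, use the same construction with $U\theta=\mathcal I\theta$ and $\lfloor K^{1/d}\rfloor$ vertices per axis, or the constant feature alone if $K<2^d$. The bias is then at most $CHK^{-2/d}=Cu^2\le C\min\{u^2,u^\alpha\}$. $\square$

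# D Additional Propositions

The first proposition is a classical width bound (see Pinkus, 1985). We include its short proof.

**Proposition 11.** *Every linear regressor of rank at most $K$ satisfies $e(T)\ge cK^{-\alpha/d}$.*

*Proof.* Divide $\mathcal X$ into $M^d$ equal cubes $E_i$, where $M=\lceil(2K)^{1/d}\rceil$. Let $V$ be the space of vectors $(\int_{E_i}f\,\mathrm dx)_i$ with $f$ in the range of $T$. Since $\dim V\le K$, an extreme point $z$ of $V^\perp\cap[-1,1]^{M^d}$ has at most $K$ coordinates in $(-1,1)$. Thus $\sum_iz_i^2\ge M^d/2$.

Let $q:=\sum_iz_iq_i$, where $q_i$ is a rescaled copy of a fixed smooth bump, supported in $E_i$ and with integral $cM^{-\alpha-d}$. For small $c$ we have $\|q\|_{C^\alpha}\le1$, and

$$
\frac{\|q-Tq\|_1}{c_\mu}\ge\sum_iz_i\int_{E_i}(q-Tq)\,\mathrm dx=cM^{-\alpha-d}\sum_iz_i^2\ge\frac c2M^{-\alpha}.\qquad\square
$$

**Proposition 12.** *Let $\Pi$ be an orthogonal projection in $L^2(\mu)$ of rank at most $K$, and let $|\chi|\le1$. Then*

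$$
\sum_{\omega\in\{1,2,\dots\}^d}\big\|\Pi\big(\chi\cos(2\pi\omega^\top x)\big)\big\|_2^2\le C_\mu K/2 .
$$

*Proof.* The functions $\sqrt2\cos(2\pi\omega^\top x)$ are orthonormal for Lebesgue measure. If $\|f\|_2=1$, Bessel's inequality gives

$$
\sum_\omega\big(f,\chi\cos(2\pi\omega^\top x)\big)^2\le\frac12\int f^2\chi^2\mu^2\,\mathrm dx\le C_\mu/2 .
$$

Sum this over an orthonormal basis of the range of $\Pi$. $\square$

# E Proofs of Propositions in the Main Text

### E.1 Proposition 1

*Proof.* We have $\gamma\|TP\|_\infty\le(1-\frac1H)(1+\frac1{2H})\le1-\frac1{2H}$. Hence $(I-\gamma TP)^{-1}$ exists and has norm at most $2H$. For every $f\in\mathcal F$,

$$
\|TQ^\pi-Q^\pi\|_\infty=\|(T-I)(Q^\pi-f)\|_\infty\le\tfrac52\|Q^\pi-f\|_\infty .
$$

Now apply (1). $\square$

### E.2 Proposition 4

*Proof.* Let $h=1/m$ and $\ell=h/N$. Rescale a block to the unit cube, and fix a Lebesgue-orthonormal basis of the polynomials of degree at most $\lceil\alpha\rceil-1$. Its Gram matrix under the uniform distribution on the tile centers is a Riemann sum that converges to the identity. So its smallest eigenvalue is at least $1/2$ for $N\ge N_0(d,\alpha)$. For such $N$, the fit is unique and reproduces polynomials, and its normal equations give

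$$
|\nabla^j\mathsf p_\theta|\le Ch^{-j}N^{-d}\sum_{k\in\text{block}}|\theta_k|\qquad\text{on the block, for }j=1,2.\tag{12}
$$

*Part 1.* By (12), $\phi_k$ is the indicator of tile $k$ plus a correction. The correction is supported in the block of tile $k$ and is bounded by $C_1N^{-d-1}$, where $C_1=C_1(d,\alpha)\ge1$. Put $\zeta:=C_1/N$ and $C_0:=\max\{N_0,18\kappa C_1\}$, so that $3\kappa\zeta\le1/(6H)$.

Let $\sigma$ be balanced, with tile masses $\sigma_k$. Define

$$
U\theta:=\theta^\top\phi,\qquad(Wg)_k:=\sigma_k^{-1}\int\phi_kg\,\mathrm d\sigma .
$$

Split $U=U_0+U_1$ and $W=W_0+W_1$ into their indicator parts and their correction parts. Then $\|U_0\|_\infty=\|W_0\|_\infty=1$ and $W_0U_0=I$. A block has $N^d$ tiles and mass at most $\kappa N^d\sigma_k$, so $\|U_1\|_\infty\le\zeta$ and $\|W_1\|_\infty\le\kappa\zeta$. Consequently,

$$
\|WU-I\|_\infty\le3\kappa\zeta,\qquad\|U\|_\infty\|W\|_\infty\le1+3\kappa\zeta .
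$$

The matrix $WU$ is the Gram matrix with rescaled rows, so the Gram matrix is invertible. The least-squares projection is $U(WU)^{-1}W$, and its norm is at most

$$
\frac{1+3\kappa\zeta}{1-3\kappa\zeta}\le1+\frac1{2H}.
$$

*Part 2.* Let $\|q\|_{C^\beta}\le1$ and $\theta_k:=q(y_k)$. On a block, let $\tilde q$ be $q$ minus its Taylor polynomial of degree $\lceil\beta\rceil-1$ at the block center. Then $|\tilde q|\le Ch^\beta$, and $\tilde q$ is $Ch^{\beta-1}$-Lipschitz.

Since the fit reproduces polynomials, $q-\mathsf p_\theta$ equals $\tilde q$ minus the fit of $\tilde q$. By (12), it is $Ch^{\beta-1}$-Lipschitz. On tile $k$, therefore,

$$
|q(x)-\theta^\top\phi(x)|=|(q-\mathsf p_\theta)(x)-(q-\mathsf p_\theta)(y_k)|\le C\ell h^{\beta-1}=Cm^{-\beta}/N .
$$

The same identity shows that $\mathcal F_\phi$ contains the constants. $\square$

### E.3 Proposition 5

*Proof.* Suppose that the empirical measure is balanced, and let $n_k$ be the tile counts. The proof of Proposition 4 applies to response vectors $g\in\mathbb R^n$, with $(Wg)_k=n_k^{-1}\sum_i\phi_k(x_i)g_i$. So $\hat\Pi:=U(WU)^{-1}W$ has norm at most $1+\frac1{2H}$, and $\|\hat\Pi g\|_\infty\le2\|Wg\|_\infty$.

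Write $Q(s,\pi):=\int Q(s,a)\pi(a|s)\,\mathrm da$. The fitted Q-evaluation update $Q\mapsto\hat\Pi\big[(r_i+\gamma Q(s_i',\pi))_i\big]$ is a contraction with factor at most $1-\frac1{2H}$. Its fixed point is $\hat Q$.

Let $\xi_i:=r_i+\gamma Q^\pi(s_i',\pi)-Q^\pi(x_i)$. Then

$$
\hat Q-Q^\pi=\hat\Pi\xi+\Big(\hat\Pi\big[(Q^\pi(x_i))_i\big]-Q^\pi\Big)+\gamma\hat\Pi\big[\big((\hat Q-Q^\pi)(s_i',\pi)\big)_i\big].
$$

Arguing as in Proposition 1 and using Proposition 4, we obtain

$$
\|\hat Q-Q^\pi\|_\infty\le4H\|W\xi\|_\infty+Cm^{-\alpha}.\tag{13}
$$

Balance gives $n/(\kappa K)\le n_k\le\kappa n/K$, and

$$
\sum_i\phi_k(x_i)^2\le2\sum_i|\phi_k(x_i)|\le4n_k\le V:=4\kappa n/K .
$$

Without conditioning on balance, the $\xi_i$ are martingale differences with $|\xi_i|\le3$. By Hoeffding's lemma, $\exp\big(\lambda\sum_i\phi_k(x_i)\xi_i-\frac92\lambda^2\sum_i\phi_k(x_i)^2\big)$ has mean at most one for every real $\lambda$. Thus, for $z>0$,

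$$
\mathbb P\Big(\Big|\sum_i\phi_k(x_i)\xi_i\Big|\ge z\ \text{ and }\ \sum_i\phi_k(x_i)^2\le V\Big)\le2\exp\Big(-\frac{z^2}{18V}\Big).
$$

Take $z=\sqrt{18V\ln(2K/\delta)}$, apply a union bound over $k$, and substitute into (13).

Finally, for i.i.d. queries, each $n_k$ is binomial with mean between $c_\mu n/K$ and $C_\mu n/K$. By the Chernoff bounds, all the counts are within a factor of two of their means, except with probability at most $2K\exp(-c_\mu n/(8K))$. On that event, the empirical measure is balanced. $\square$
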